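\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\as}{a^\star}
\newcommand{\sst}{s^\star}
\newcommand{\tz}{\tilde z}
\newcommand{\ts}{\tilde s}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\doo}{do}
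\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Rates for Intervention Extrapolation\\ with Learned Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiable representations are meant to support predictions beyond the training data. In intervention extrapolation, actions $A$ shift a latent state $Z$, which is seen only through features $X$, and the goal is to predict the effect of unseen actions on an outcome $Y$. Existing theory shows that this effect is identifiable. We determine how accurately it can be estimated, how far from the training actions this is possible, and what it costs not to observe $Z$. The latent noise has an unknown density $f$ from a nonparametric analytic class with Gaussian-type tails, and $Z$ and $Y$ may be confounded. If the actions act linearly and the encoder can be chosen from a class of low complexity, the optimal mean squared error at a latent shift $s$ is $\int f(z-s)^2/(1+nf(z))\,dz$, up to arbitrarily small powers of the sample size $n$. The rate is the same as with observed $Z$, known $f$ and no confounding. It permits extrapolation over distances of order $\sqrt{\log n}$, whereas every method that ignores $X$ can fail at order $\log\log n$. The main ingredient is an oracle inequality: on every bounded region, a contrastive estimator recovers $Z$ up to an affine map with the error guarantee of regression on labelled pairs $(X,Z)$, up to a constant and a polylogarithmic term divided by $n$. This inequality allows unknown nonlinear action effects, arbitrary noisy and non-injective observations, and misspecified encoders.
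\end{abstract}

\section{Introduction}

The case for identifiable and causal representation learning rests on the predictions that it makes possible. One of the clearest examples is the task \texttt{Rep4Ex} of \citet{rep4ex}. An exogenous action $A$ moves a latent state $Z=M_0A+V$, which determines features $X=g_0(Z)$ and affects an outcome $Y$. The target is $\theta(\as)=\E[Y\mid\doo(A=\as)]$ for an action $\as$ outside the training support. These authors prove that $Z$ is identifiable up to an affine map, and that this identifies $\theta$ everywhere.

Identifiability alone does not show that the representation helps. If $V$ is Gaussian and $Y$ is bounded, then $\theta$ is analytic, so the regression of $Y$ on $A$ over an open set already determines it. The decisive questions are statistical. How far can one extrapolate from $n$ observations? How much is lost because $Z$ must be learned, and how much is gained over ignoring $X$? Does anything survive when $X$ is noisy or the encoder class is only approximately right?

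We answer these questions in terms of the density $f$ of $V$ and the quantity
\begin{equation}\label{eq:rate}
\cR_n(s):=\int\frac{f(z-s)^2}{1+nf(z)}\,dz .
\end{equation}
Let $\sst$ be the latent shift caused by $\as$.
\begin{enumerate}
\item Even if $Z$ is observed, no estimator has mean squared error below $n^{-o(1)}\cR_n(\sst)$ in the worst case (Proposition~\ref{prop:observed}).
\item With hidden $Z$, unknown $f$ and confounding, a two-stage estimator attains essentially $\cR_N(\sst)$, plus the error of extrapolating the shift itself. Here $1/N$ is the error bound that \emph{supervised} learning of the representation would give (Theorem~\ref{thm:main}). For linear action effects and well-specified encoder classes of low complexity, this matches the lower bound (Corollary~\ref{cor:sharp}).
\item There is a model in which extrapolating to $\as$ takes $\exp((\frac12+o(1))|\as|^2)$ observations with a learned representation, and a number doubly exponential in $|\as|$ without $X$ (Proposition~\ref{prop:nox}).
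\end{enumerate}

The main difficulty is to make affine identifiability quantitative. The linear invariance constraint of \citet{rep4ex} is exponentially insensitive to errors of the encoder (Section~\ref{sec:stable}). We use the full independence of $A$ and $V$ instead, through a contrastive loss with a learned noise model. Theorem~\ref{thm:stable} shows that its excess risk bounds the squared distance of the encoder from an affine function of $Z$. The bound is linear in the excess risk. It needs no decoder, no continuity of the encoder, and no assumption on how $X$ is generated from $Z$.

\subsection{Relation to existing work}

Our model extends that of \citet{rep4ex}, who name noise in $X$ as a possible relaxation. \citet{vk} prove extrapolation guarantees for Gaussian latent shifts, and \citet{yi} give a general framework for identifiability and extrapolation. These are population results. \citet{shen} study extrapolation from noise that enters before a nonlinearity, with observed covariates. In econometrics, \citet{matzkin} and \citet{berry} identify related models with additive latent indices, and the use of critical points of the noise density appears there.

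Finite-sample guarantees for causal representations are known for linear mixing \citep{acarturk,lee}. \citet{lyu} and \citet{jiang} analyse contrastive nonlinear ICA, which assumes conditionally independent components. \citet{klindt} and \citet{zhang} bound the recovery error by an excess risk in Gaussian world models. \citet{lin} relate contrastive risk to approximate sufficiency, and \citet{li} obtain approximate identifiability up to invertible maps under an inverse-Lipschitz assumption. Neither of these two notions provides the affine structure that extrapolation requires. We know of no earlier oracle inequality for affine recovery under unknown nonparametric dependent noise, and of no earlier minimax rate for extrapolation through a learned representation.

Several ingredients are borrowed. Discriminating true from resampled auxiliary variables follows \citet{hyv}, and distance-based contrastive scores are studied by \citet{zim} and \citet{matthes}. The second stage combines control functions \citep{newey} with a penalized adversarial moment criterion \citep{dikkala}. Passing from a Korn-type inequality to a nonlinear estimate is a strategy from elasticity theory \citep[e.g.,][]{fjm}. Quantities similar to \eqref{eq:rate} govern off-policy evaluation with observed states \citep{ma}. Proposition~\ref{prop:nox} is a statistical counterpart of the ill-conditioning of analytic continuation along a strip \citep{trefethen}.

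\section{Limits of extrapolation with observed $Z$ and without $X$}\label{sec:limits}

We first introduce the model and two benchmarks. Fix the latent dimension $d$ and a constant $\beta\ge2$.

\begin{notation}
$B_r$ is the closed ball of radius $r$ around the origin, and $\rho(x):=\min\{|x|,1\}$. The function $\rho$ satisfies the triangle inequality. Derivatives are measured in the operator norm, and $\|\cdot\|_P$ is the norm of $L^2(P)$. Unless stated otherwise, $C$ is a positive constant that depends only on $d$ and $\beta$ and may change between occurrences.
\end{notation}

\begin{setting}[Noisy Rep4Ex]\label{set}
The data follow the structural causal model
\[
A:=\epsilon_A,\qquad Z:=m_0(A)+V,\qquad X:=g_0(Z,\epsilon_X),\qquad Y:=h_0(Z,V,\epsilon_Y),
\]
where $Z\in\R^d$, the variables $\epsilon_A,V,\epsilon_X,\epsilon_Y$ are independent, and $m_0,g_0,h_0$ are measurable. We assume $|h_0|\le\beta$ and $\E[h_0(z,v,\epsilon_Y)]=\ell(z)+\lambda(v)$, where $\ell$ and $\lambda$ are bounded by $\beta$ and $\beta$-Lipschitz. We write $S:=m_0(A)$ and $\sst:=m_0(\as)$.
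\end{setting}

The outcome equation covers binary outcomes. It also covers $Y=\ell(Z)+U$ with a bounded confounded error $U$, in which case $\lambda(v)=\E[U\mid V=v]$. The target is
\[
\theta(\as)=\E[\ell(\sst+V)]+\E[\lambda(V)].
\]

\begin{assumption}[Actions]\label{as:A}
$|S|\le\beta$ almost surely, and the law of $S$ dominates $\beta^{-1}$ times Lebesgue measure on $B_{1/\beta}$.
\end{assumption}

\begin{assumption}[Noise]\label{as:V}
$V$ has a density $f\propto e^{-u_0}$ with $u_0\in\cU$. Here $\cU$ is the set of smooth $u:\R^d\to\R$ such that, for all $v,v'$,
\begin{itemize}
\item[(U1)] $\|\nabla^ju(v)\|\le\beta^jj!$ for all $j\ge2$;
\item[(U2)] $\langle\nabla u(v)-\nabla u(v'),v-v'\rangle\ge\beta^{-1}|v-v'|^2-\beta$;
\item[(U3)] $u(0)=0$, $\nabla u(0)=0$ and $\nabla^2u(0)\succeq\beta^{-1}I$.
\end{itemize}
\end{assumption}

Thus the actions move the state in every direction, possibly by very little. The noise density is analytic, has Gaussian-type tails and has a nondegenerate local mode. It may be skewed and multimodal, and its components may be dependent (see Appendix~\ref{app:remark}). Setting~\ref{set} and both assumptions are in force throughout. Proofs are in Appendix~\ref{app:proofs}.

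The first benchmark removes every difficulty except extrapolation itself.

\begin{proposition}[Lower bound with observed $Z$]\label{prop:observed}
Fix $m_0$, $g_0$, $f$ and the laws of $A$ and $\epsilon_X$, and regard them as known. Let $n\ge2$. For every $\as$ and every estimator $\hat\theta$ based on $n$ independent copies of $(A,Z,X,Y)$, there is a model with binary $Y$ and $\lambda=0$ in which
\[
\E\big[(\hat\theta-\theta(\as))^2\big]\ge e^{-C\sqrt{\log n}}\,\cR_n(\sst).
\]
\end{proposition}

The second benchmark concerns methods that use only actions and outcomes.

\begin{proposition}[Lower bound without $X$]\label{prop:nox}
Let $d=1$, let $A$ be uniform on $[-1,1]$, and let $m_0(a)=a$ and $f(v)\propto e^{-v^2/2}/(1+v^2)$, all known. For every $\as\ge1$ and every estimator $\hat\theta$ based on $n$ independent copies of $(A,Y)$, there is a model with binary $Y$ and $\lambda=0$ in which
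\[
\E\big[(\hat\theta-\theta(\as))^2\big]\ge C^{-1}n^{-2\exp(-(\as-1)/2)}.
\]
In particular, the worst-case error is bounded away from zero for $\as\ge1+2\log\log n$.
\end{proposition}

\section{Optimal extrapolation via learned representations}\label{sec:main}

We now observe only $(A,X,Y)$. The learner chooses a class $\Phi$ of encoders $x\mapsto\phi(x)\in\R^d$ and a class $\Psi$ of action embeddings $a\mapsto\psi(a)\in\R^d$.

\begin{assumption}[Function classes]\label{as:classes}
$\Phi$ and $\Psi$ are finite sets of measurable functions whose members satisfy
\begin{equation}\label{eq:norm}
\E|\phi(X)|^2\le\beta\qquad\text{and}\qquad|\psi(A)|\le\beta\quad\text{almost surely}.
\end{equation}
\end{assumption}

Neither class has to contain a correct function, so an infinite class can be replaced by a finite net. The quality of the classes is measured by
\begin{equation}\label{eq:delta}
\delta_n:=\min_{\phi\in\Phi}\E\big[\rho(\phi(X)-Z)^2\big]+\min_{\psi\in\Psi}\E|\psi(A)-S|^2+\frac{\log(|\Phi||\Psi|)+(\log n)^{2d+1}}{n}.
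\end{equation}
Apart from the polylogarithmic term, this is the usual error bound for regression with the labels $Z$ and $S$ revealed. Noise in $X$ and misspecification enter only through the two minima.

To evaluate an unseen action, we must also extrapolate the shift that it causes. Let $\Gamma(\as)\in[0,\infty]$ be the smallest number such that
\[
|h(\as)|^2\le\Gamma(\as)\,\E|h(A)|^2\quad\text{for all }h=\psi-Lm_0-c,\ \ \psi\in\Psi,\ L\in\R^{d\times d},\ c\in\R^d.
\]
If $m_0$ and all $\psi\in\Psi$ are affine, as in \citet{rep4ex}, the Cauchy--Schwarz inequality gives $\Gamma(\as)\le1+(\as-\E A)^\top\Cov(A)^{-1}(\as-\E A)$.

Section~\ref{sec:method} defines an estimator $\hat\theta(\as)$ from $3n$ independent observations, $n\ge3$. It has two tuning parameters: an integer $k\ge2$ and an effective sample size $N$.

\begin{theorem}[Extrapolation with hidden $Z$]\label{thm:main}
Assume Setting~\ref{set} and Assumptions~\ref{as:A}--\ref{as:classes}, and let $2\le N\le1/\delta_n$. Then, for every action $\as$,
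\[
\E\big[(\hat\theta(\as)-\theta(\as))^2\big]\le C_k\,N^{c_d/k}\Big(\cR_N(\sst)+\frac{\Gamma(\as)}{N}\Big),
\]
where $c_d$ depends only on $d$, and $C_k$ only on $k$, $d$ and $\beta$.
\end{theorem}

The exponent $c_d/k$ can be made arbitrarily small. No additional smoothness of $\ell$ or $\lambda$ is needed for this. In particular, the slow rate for estimating a Lipschitz function of $d$ variables does not appear.

\begin{corollary}[Optimal rate and range]\label{cor:sharp}
Suppose in addition that $m_0$ and all $\psi\in\Psi$ are affine and that $\Cov(A)$ is a fixed invertible matrix. Let $n\to\infty$ with $\delta_n=n^{-1+o(1)}$, $N=n^{1-o(1)}$ and $|\as|\le n^{o(1)}$. For every $\eta>0$ and all sufficiently large $k$, the following statements hold.
\begin{itemize}
\item[(i)] The mean squared error of $\hat\theta(\as)$ is $O(n^\eta\cR_n(\sst))$.
\item[(ii)] If $f(\sst)\ge n^{-1+\eta}$, this error decays polynomially in $n$.
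\item[(iii)] If $f(\sst)\le n^{-1-\eta}$, the worst-case error of every estimator stays bounded away from zero, even if $Z$ is observed.
\end{itemize}
\end{corollary}

The condition on $\delta_n$ holds, for example, if $\E|X|^2<\infty$ and $Z$ is computed from $X$ by a network of fixed architecture with bounded weights and Lipschitz activations. One obtains $\Phi$ and $\Psi$ by rounding all parameters to multiples of $1/n$.

For standard Gaussian noise and $|\sst|^2=2\tau\log n$, maximizing the integrand in \eqref{eq:rate} gives
\[
\cR_n(\sst)=\begin{cases}n^{-(1-2\tau)+o(1)},&0\le\tau\le1/4,\\ n^{-2(1-\sqrt\tau)^2+o(1)},&1/4\le\tau\le1.\end{cases}
\]
These exponents are optimal both with and without access to $Z$. In the model of Proposition~\ref{prop:nox}, an encoder class as in Corollary~\ref{cor:sharp} extends the range of extrapolation from at most $1+2\log\log n$ to $(1-o(1))\sqrt{2\log n}$.

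\section{Stable identification of the representation}\label{sec:stable}

Theorem~\ref{thm:main} requires a criterion that is sensitive to errors in the encoder. Linearity of $\E[\phi(X)\mid A]$ is not such a criterion. Let $X=Z=A+V$ with $V$ standard normal, and let $\phi_j(x)=x+\sin(jx)/(2j)$. These encoders are uniformly bi-Lipschitz, and their $L^2$ distance from the affine functions is of order $1/j$. Yet $\E[\phi_j(X)\mid A]=A+e^{-j^2/2}\sin(jA)/(2j)$.

We ask instead which of two actions produced $X$. A \emph{candidate} is a triple $(\phi,\psi,u)$ with $u\in\cU$ and with measurable $\phi,\psi$ satisfying \eqref{eq:norm}. Let $A'$ be an independent copy of $A$, put $S'=m_0(A')$, and let $\sigma(t)=1/(1+e^{-t})$. Define
\[
T:=u(\phi(X)-\psi(A'))-u(\phi(X)-\psi(A)),\qquad T_0:=u_0(Z-S')-u_0(Z-S).
\]
The loss of the candidate is $\sigma(-T)^2$, which is observable. Its excess risk is
\begin{equation}\label{eq:excess}
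\cE(\phi,\psi,u):=\E[\sigma(-T)^2]-\E[\sigma(-T_0)^2]=\E\big[(\sigma(T)-\sigma(T_0))^2\big].
\end{equation}
To see the equality, present the two actions in random order $(A_1,A_2)$. Given $(Z,X,A_1,A_2)$, the first action is the true one with probability $\sigma(u_0(Z-m_0(A_2))-u_0(Z-m_0(A_1)))$. The loss is the squared error of the candidate's prediction of this event, so \eqref{eq:excess} is the usual decomposition of a squared error.

\begin{theorem}[Stable affine identifiability]\label{thm:stable}
Assume Setting~\ref{set} and Assumptions~\ref{as:A} and~\ref{as:V}. For every candidate $(\phi,\psi,u)$ there are an invertible matrix $L$ and vectors $c_1,c_2$ with $\|L\|,\|L^{-1}\|,|c_1|,|c_2|\le C$ such that, for all $R\ge1$,
\begin{align}
\E\big[\rho(\phi(X)-LZ-c_1)^2\,\mathbf 1\{|Z|\le R\}\big]&\le e^{CR}\,\cE(\phi,\psi,u),\label{eq:stab1}\\
\E|\psi(A)-LS-c_2|^2&\le C\,\cE(\phi,\psi,u).\label{eq:stab2}
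\end{align}
\end{theorem}

The theorem does not assume that $m_0$ is linear, that $g_0$ is injective, or that $u$ is close to $u_0$. Its proof has three parts. First, the Hessian of $u_0$ at a mode acts as a Euclidean metric, and a candidate with zero excess risk must preserve it. Second, a linear inequality near the mode turns this into a bound that is proportional to the excess risk. Third, shifting the state and the action by the same amount leaves the noise unchanged, which carries the bound from the mode into the tails. The price $e^{CR}$ of this last step is negligible next to the Gaussian decay of $f$. This is why learning the representation does not shorten the range of extrapolation.

\section{A method attaining the rate}\label{sec:method}

We split the sample into three parts of size $n$. A \emph{$t$-net} of a function class is a smallest subset that approximates every member within $t$ in the supremum norm.

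\subsection{First stage: contrastive learning with a learned noise model}

Take $(A_i,X_i)$ from the first part and $A_i'$ from the second. Let $\cU_n$ be a $1/n$-net of $\cU$ for the supremum norm on $B_{\log n}$. Let $(\hat\phi,\hat\psi,\hat u)$ minimize $\sum_{i=1}^n\sigma(-T_i)^2$ over $\Phi\times\Psi\times\cU_n$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Assume Setting~\ref{set} and Assumptions~\ref{as:A}--\ref{as:classes}. Then $\E[\cE(\hat\phi,\hat\psi,\hat u)]\le C\delta_n$. Consequently, with the data-dependent $L,c_1,c_2$ of Theorem~\ref{thm:stable}, a new observation satisfies, for all $R\ge1$,
\[
\E\big[\rho(\hat\phi(X)-LZ-c_1)^2\,\mathbf 1\{|Z|\le R\}\big]\le e^{CR}\delta_n,\qquad\E|\hat\psi(A)-LS-c_2|^2\le C\delta_n.
\]
\end{theorem}

\subsection{Second stage: control functions with smooth moments}

On the third part, put $\hat Z_i=\hat\phi(X_i)$, $\hat S_i=\hat\psi(A_i)$ and $\hat V_i=\hat Z_i-\hat S_i$. The target depends on $\ell$ only through integrals against the smooth density $f$. We therefore fit the additive model by matching smooth moments.

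Let $K:=N^{1/k}$. Let $\cH_p(M)$ be the set of $C^k$ functions $h$ on $\R^p$ that vanish outside $B_K$ and satisfy $\|\nabla^jh\|\le KM^j$ for $0\le j\le k$. Let $\cG$ be a $1/N$-net of $\cH_d(K^2)$, and let $\cW$ be a $1/N$-net of $\cH_{2d}(K)$. Choose $(\hat\nu,\hat\chi)\in\cG^2$ to minimize $\max_{w\in\cW}\hat J(\nu,\chi,w)$, where
\[
\hat J(\nu,\chi,w):=\frac1n\sum_{i=1}^n\Big[w(\hat S_i,\hat V_i)\big(Y_i-\nu(\hat Z_i)-\chi(\hat V_i)\big)-w(\hat S_i,\hat V_i)^2\Big].
\]
The estimate uses the plug-in formula of \citet{rep4ex},
\[
\hat\theta(\as):=\frac1n\sum_{i=1}^n\Big[Y_i-\hat\nu(\hat Z_i)+\hat\nu\big(\hat\psi(\as)+\hat V_i\big)\Big].
\]

\section{Conclusion}

For linear action effects and well-specified encoder classes of low complexity, a learned representation supports extrapolation as far and, up to arbitrarily small powers of $n$, as accurately as the true latent state. The representation itself can be learned without linear action effects or noiseless features, with an error governed by that of the best supervised encoder.

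The results are statistical. The estimators are global minimizers over large finite classes, and we make no claim about computing them efficiently. The constants come from compactness arguments, so their dependence on $d$ and $\beta$ is not explicit. We also do not claim that the rate is optimal when $\delta_n$ is much larger than $1/n$.

\appendix

\section{Remark on the assumptions}\label{app:remark}

\begin{remark}
(i) All assumptions become weaker as $\beta$ grows. Placing the mode of $V$ and the ball in Assumption~\ref{as:A} at the origin is a normalization, achieved by adding constants to $m_0$, $V$ and $Z$.

(ii) Assumption~\ref{as:V} holds, for some $\beta$, for every location mixture of a nondegenerate Gaussian with a compactly supported mixing law, provided the mixture has a nondegenerate local mode. Indeed, $u_0$ is then a positive definite quadratic minus the log-Laplace transform of a bounded random vector. The derivatives of the latter are cumulants of bounded vectors, so they are at most $c^jj!$ for some $c$.

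(iii) \citet{rep4ex} also assume an analytic density. They allow heavier tails and unbounded outcomes, and they need no nondegenerate mode. They require a characteristic function without zeros, which we do not.
\end{remark}

\section{Some lemmata}

We repeatedly use that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure.

\begin{lemma}\label{lem:basic}
Every $u\in\cU$ is analytic and satisfies $|\nabla u(v)|\le C|v|$. The class $\cU$ is compact under locally uniform convergence of all derivatives. For $|b|\le2\beta$ and $t\in[0,1]$,
\[
C^{-1}e^{-C|v|^2}\le f(v)\le Ce^{-|v|^2/C},\qquad f(v+b)\le e^{C(1+|v|)}f(v),\qquad f(v)\le Cf(tv).
\]
For $N\ge1$, we have $\cR_N(s)\ge1/(CN)$ for all $s$, and $\cR_N(s)\le C/N$ for $|s|\le\beta$.
\end{lemma}

\begin{proof}
The claims about $\cU$ follow from (U1), (U3) and the Arzel\`a--Ascoli theorem. By (U2) with $v'=0$, the radial derivative of $u_0$ at distance $x$ is at least $x/\beta-\beta/x$, which is nonnegative for $x\ge\beta$. Together with the gradient bound, this gives the displayed inequalities. Finally, $\cR_N(s)$ is at least $\int f^2/(1+N\sup f)$ and at most $N^{-1}\int f(z-s)^2/f(z)\,dz$.
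\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $0<r\le1\le R$, allow $C$ to depend on $r$, and write $\|F\|_R^2=\int_{B_R}F^2f$.
\begin{itemize}
\item[(i)] Let $F,G\ge0$ be measurable. If $F(z)\le F(z')+G(z)+G(z')$ for all $z,z'\in B_R$ with $|z-z'|\le r/2$, then $\|F\|_R\le e^{CR}(\|F\|_{r/2}+\|G\|_R)$.
\item[(ii)] For measurable $h_1,h_2:\R^d\to\R$, there is a value $c$ of $h_1$ such that
\[
\|\rho(h_1-c)\|_R^2\le e^{CR}\int_{B_R}\int_{B_r}\rho\big(h_1(z)-h_2(z-s)\big)^2\,ds\,f(z)\,dz.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $m=\lceil2R/r\rceil$, we have $F(z)\le F(z/m)+2\sum_{j=1}^mG(jz/m)$ on $B_R$. Use $f(z)\le Cf(jz/m)$ and change variables in each term. This gives the claim with the factor $Cm^{1+d/2}$.

(ii) Let $G(z)=C\|\rho(h_1(z)-h_2(z-\cdot))\|_{L^2(B_r)}$. If $|z-z'|\le r$, the balls $z+B_r$ and $z'+B_r$ share a ball of radius $r/2$. Averaging the triangle inequality over it gives $\rho(h_1(z)-h_1(z'))\le G(z)+G(z')$. Choose $z_0\in B_{r/2}$ with $G(z_0)\le C\|G\|_{r/2}$, and put $c=h_1(z_0)$ and $F=\rho(h_1-c)$. Then $F\le G+G(z_0)$ on $B_{r/2}$, and (i) applies.
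\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
For every $\Lambda\ge1$ there is $\eta=\eta(d,\beta,\Lambda)>0$ with the following property. Let $W$ be a random vector in $B_\Lambda$ with density at most $\Lambda$, and let $W'$ satisfy $\E[\rho(W'-W)]\le\eta$. Then, for all $u\in\cU$, $x,x'\in\R^d$ and $c\in\R$,
\[
\E\big[\rho\big(u(x+W')-u(x'+W')-c\big)^2\big]^{1/2}\ge\eta\,\rho(x-x').
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\eta=1/j$ and $t_j:=|x_j-x_j'|>0$. Put
\[
D_j(v):=\big(u_j(x_j+v)-u_j(x_j'+v)-c_j\big)/t_j.
\]
By (U1), $\|\nabla^iD_j\|\le\beta^{i+1}(i+1)!$ for $i\ge1$. Since $\rho(ty)\ge\rho(t)\rho(y)$, we have $D_j(W_j')\to0$ in probability, and hence $D_j(W_j)\to0$ in probability. In particular, $D_j(0)$ is bounded. A subsequence of $(D_j)$ therefore converges locally uniformly to an analytic function $D$. By the density bound, $\{|D|\le t\}\cap B_\Lambda$ has measure at least $1/\Lambda$ for every $t>0$. Thus $D\equiv0$.

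On the other hand, let $b_j=(x_j-x_j')/t_j$ and $x_j(t)=x_j'+t(x_j-x_j')$. By (U2),
\[
D_j(2\beta b_j)-D_j(0)=\int_0^1\big\langle\nabla u_j(x_j(t)+2\beta b_j)-\nabla u_j(x_j(t)),b_j\big\rangle\,dt\ge\frac32.
\]
This contradicts $D\equiv0$.
\end{proof}

In the next two lemmata, $P$ and $Q$ are probability measures on $\R^d\times\R^d$ whose first marginals are uniform on $B_r$. We write $p=(z,\tz)$ and $q=(s,\ts)$ for their arguments, and $H:=\nabla^2u_0(0)$.

\begin{lemma}[Exact solutions]\label{lem:exact}
The following holds for all sufficiently small $r$, depending only on $d$ and $\beta$. Let $u_0,u\in\cU$, let $\zeta$ be continuous, and suppose that
\begin{equation}\label{eq:exact}
u(\tz-\ts)=u_0(z-s)+\zeta(p)\qquad P\otimes Q\text{-almost everywhere}.
\end{equation}
Then there are an invertible $L$ and $c_1,c_2,c_3$ such that $\tz=Lz+c_1$ on $\supp P$, $\ts=Ls+c_2$ on $\supp Q$, and $u(Lv+c_1-c_2)=u_0(v)+c_3$ for all $v$.
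\end{lemma}

\begin{proof}
By continuity, \eqref{eq:exact} holds on $\supp P\times\supp Q$. Both supports project onto sets of full measure in $B_r$. Choose $p_0,\dots,p_d\in\supp P$ such that $|z_0|\le r^2$ and $z_j$ is within $r^2$ of $r/2$ times the $j$th unit vector. The map
\[
F(s):=\big(u_0(z_j-s)-u_0(z_0-s)\big)_{j=1}^d
\]
has derivative $-\frac r2H+O(r^2)$ on $B_{2r}$. For small $r$, it is therefore an analytic diffeomorphism on the interior of $B_{2r}$. On $\supp Q$, \eqref{eq:exact} gives $F(s)=\tilde F(\ts)$, where
\[
\tilde F(\ts):=\big(u(\tz_j-\ts)-u(\tz_0-\ts)-\zeta(p_j)+\zeta(p_0)\big)_{j=1}^d
\]
is analytic. By Sard's theorem, $F(s)$ is a regular value of $\tilde F$ for almost every $s\in B_r$. The regular points of $\tilde F$ are covered by countably many open sets on which $\tilde F$ has an analytic inverse. Hence there are an open ball $O\subset B_r$ and an analytic map $\gamma:O\to\R^d$ with invertible derivative such that $(s,\gamma(s))\in\supp Q$ for a set of $s\in O$ of positive measure. By analyticity,
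\begin{equation}\label{eq:branch}
u(\tz-\gamma(s))=u_0(z-s)+\zeta(p)\qquad\text{for all }s\in O,\ p\in\supp P.
\end{equation}

Let $p\in\supp P$ with $z\in O$. Differentiating \eqref{eq:branch} once and twice at $s=z$ yields
\[
\nabla u(\tz-\gamma(z))=0,\qquad D\gamma(z)^\top\,\nabla^2u(\tz-\gamma(z))\,D\gamma(z)=H.
\]
So $\tz-\gamma(z)$ is a nondegenerate local minimum of $u$. There are only countably many of these, so one of them, say $v^*$, occurs for a set of $z\in O$ of positive measure. By analyticity, $D\gamma^\top\nabla^2u(v^*)D\gamma=H$ on all of $O$. Thus $\gamma$ is a local isometry between two Euclidean metrics, and therefore $\gamma(s)=Ls+c_2$ with $L$ invertible.

Put $c_1=c_2+v^*$. Equation \eqref{eq:branch} for one $p$ with $\tz=\gamma(z)+v^*$ shows that $u(Lv+v^*)-u_0(v)$ equals a constant $c_3$ on an open set, and hence everywhere. For an arbitrary $p\in\supp P$, \eqref{eq:branch} now reads
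\[
u(\tz-\gamma(s))-u(Lz+c_1-\gamma(s))=\zeta(p)-c_3\qquad(s\in O).
\]
Lemma~\ref{lem:sep} gives $\tz=Lz+c_1$, and so $\zeta(p)=c_3$. Finally, for $q\in\supp Q$, \eqref{eq:exact} gives $u(Lz+c_1-\ts)=u(Lz+c_1-Ls-c_2)$ for almost all $z\in B_r$. Lemma~\ref{lem:sep} gives $\ts=Ls+c_2$.
\end{proof}

\begin{lemma}[A Korn-type inequality]\label{lem:korn}
For all sufficiently small $r$, depending only on $d$ and $\beta$, there is $C=C(d,\beta,r)$ such that the following holds for all $u_0\in\cU$. Let $\omega_1(p),\omega_2(q)\in\R^d$ and $\zeta(p),\xi(z-s)\in\R$ be square integrable under $P\otimes Q$. Then there are a matrix $J$ and vectors $b_1,b_2$ with
\[
\|\omega_1-Jz-b_1\|_P+\|\omega_2-Js-b_2\|_Q\le C\big\|\nabla u_0(z-s)\cdot(\omega_1-\omega_2)+\xi(z-s)-\zeta\big\|_{P\otimes Q}.
\]
\end{lemma}

\begin{proof}
We first prove the inequality for $r=1$ and with
\[
E:=(z-s)\cdot(\omega_1-\omega_2)+\xi(z-s)-\zeta
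\]
on the right-hand side. Let $\Pi_j$ be the projection of $L^2(P)$ onto the orthogonal complement of the polynomials in $z$ of degree at most $j$. Define $\Pi_j'$ likewise for $Q$ and $s$. Both act on $L^2(P\otimes Q)$, and they commute.

\emph{Reduction to cubic $\xi$.} Every term of $E$ other than $\xi$ is affine in $z$ with coefficients depending on $q$, or affine in $s$ with coefficients depending on $p$. Hence $\Pi_1\Pi_1'\xi=\Pi_1\Pi_1'E$. Up to a constant factor in the norm, the functions $\xi(z-s)$ form the Hilbert space $L^2(B_2,\mu(v)dv)$, where $\mu(v)=\operatorname{vol}(B_1\cap(B_1+v))$. For a bounded function $h$, the operator $\xi\mapsto\int_{B_1}\xi(\cdot-s)h(s)\,ds$ from this space to $L^2(B_1)$ is Hilbert--Schmidt, because
\[
\int_{B_2}\int_{B_1}\frac{\mathbf 1\{z-v\in B_1\}}{\mu(v)}\,dz\,dv=\operatorname{vol}(B_2).
\]
The same holds with $z$ and $s$ interchanged. So $I-\Pi_1\Pi_1'=(I-\Pi_1')+\Pi_1'(I-\Pi_1)$ is compact on this space.

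The Peetre--Tartar lemma \citep[Theorem~I.2.1]{girault} states that if $\|x\|\le\|\mathsf Tx\|+\|\mathsf Kx\|$ on a Banach space, with $\mathsf T$ bounded and $\mathsf K$ compact, then the distance of $x$ from $\ker\mathsf T$ is at most a constant times $\|\mathsf Tx\|$. We apply it to $\mathsf T=\Pi_1\Pi_1'$. Only the uniform marginals are involved, so the constant depends only on $d$. If $\Pi_1\Pi_1'\xi=0$, then two derivatives in $z$ followed by two in $s$ annihilate $\xi(z-s)$ as a distribution. Thus $\xi$ is a polynomial of degree at most three. After multiplying $\|E\|$ by at most a constant, we may therefore assume that $\xi$ is such a polynomial.

\emph{Reduction to polynomials.} Now
\[
\Pi_3E=\Pi_3(z\cdot\omega_1-\zeta)-s\cdot\Pi_3\omega_1,\qquad\Pi_3'E=\Pi_3'(s\cdot\omega_2)-z\cdot\Pi_3'\omega_2.
\]
The constant function and the coordinate functions are orthogonal on $B_1$. So $\Pi_3\omega_1$, $\Pi_3'\omega_2$ and $\Pi_3(z\cdot\omega_1-\zeta)$ all have norm at most $C\|E\|$. Hence $\omega_1,\zeta$ and $\omega_2$ are within $C\|E\|$ of polynomials of degree at most four in $z$ and in $s$, respectively.

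On the finite-dimensional space of such polynomial tuples, the distance from the solutions of $E=0$ is at most $C\|E\|$. It remains to find these solutions. With $s=z-v$, the equation reads
\[
v\cdot\big(\omega_1(z)-\omega_2(z-v)\big)+\xi(v)=\zeta(z).
\]
The terms of degree one in $v$ show that $\omega_1(z)-\omega_2(z)$ is constant. The terms of degree two show that the symmetric part $\Sigma$ of $D\omega_2$ is constant. Since $\partial_j\partial_l(\omega_2)_i=\partial_j\Sigma_{il}+\partial_l\Sigma_{ij}-\partial_i\Sigma_{jl}=0$, both maps are affine with the same linear part. This proves the inequality for $E$.

\emph{General $u_0$.} Rescale $B_r$ to $B_1$ and replace $\omega_i$ by $rH\omega_i$. This gives the inequality on $B_r$ with $H(z-s)$ in place of $\nabla u_0(z-s)$ and with constant $C/r$, where $C$ does not depend on $r$. Subtracting $(Jz+b_1,Js+b_2)$ from $(\omega_1,\omega_2)$ only adds a function of $z-s$ to the right-hand side of the lemma, which can be absorbed in $\xi$. So we may assume that the left-hand side is minimized at $J=0$ and $b_1=b_2=0$. Since $|\nabla u_0(v)-Hv|\le Cr^2$ on $B_{2r}$, passing from $Hv$ to $\nabla u_0(v)$ adds at most $Cr(\|\omega_1\|_P+\|\omega_2\|_Q)$ to the bound. For small $r$, this is absorbed in the left-hand side.
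\end{proof}

From now on, we fix $r=r(d,\beta)\le1/\beta$ for which Lemmata~\ref{lem:exact} and~\ref{lem:korn} hold.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:observed}}

We use the two-point bound \citep[Theorem~2.2]{tsybakov}: if two laws of the sample have Kullback--Leibler divergence at most $D$ and their targets differ by $\Delta$, then every estimator has mean squared error at least $e^{-D}\Delta^2/16$ under one of them.

For $z_0\in\R^d$, let $\pi=\Pp(|Z-z_0|\le1)$ and $t=\frac14(1+n\pi)^{-1/2}$. Let $Y$ be Bernoulli with mean $\ell_\pm(Z)$, where
\begin{equation}\label{eq:bump}
\ell_\pm(z)=\tfrac12\pm t\,(1-|z-z_0|)_+.
\end{equation}
The divergence between the two samples is at most $Cnt^2\pi\le C$.

By Lemma~\ref{lem:basic}, we can choose $R=C\sqrt{\log n}$ such that $\Pp(|Z|>R-1)\le1/n$ and the ball $\sst+B_R$ carries at least half of the integral $\cR_n(\sst)$. Choose $z_0$ in this ball with
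\[
\frac{f(z_0-\sst)^2}{1+nf(z_0)}\ge\frac{\cR_n(\sst)}{CR^d}.
\]
If $|z_0|\le R$, then $\pi\le e^{CR}f(z_0)$. Otherwise $n\pi\le1$. In both cases, $t^2\ge e^{-CR}/(1+nf(z_0))$. The two targets differ by at least $te^{-CR}f(z_0-\sst)$, and the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:nox}}

Assumptions~\ref{as:A} and~\ref{as:V} hold with $\beta=2$. The Fourier transform $\hat f$ is a positive multiple of the convolution of $e^{-\xi^2/2}$ and $e^{-|\xi|}$. Hence $\hat f(\xi)\ge e^{-|\xi|}/C$.

For $\Lambda\ge1$, let $g(a)=\exp(-\Lambda\cosh(a/2))$. For complex $a$ with $|\operatorname{Im}a|\le2$, we have $|g(a)|\le\exp(-\cos(1)\cosh(\operatorname{Re}a/2))$. Shifting the contour of integration gives $|\hat g(\xi)|\le Ce^{-2|\xi|}$, uniformly in $\Lambda$. The real function $h$ with $\hat h=\hat g/\hat f$ therefore satisfies $|h|+|h'|\le C_0$ for an absolute constant $C_0$. As $f$ is even, $\E[h(a+V)]=g(a)$.

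Let $Y$ be Bernoulli with mean $\ell_\pm(Z)=\frac12\pm h(Z-\as)/(4C_0)$. Under the action $a$, it is Bernoulli with mean $\frac12\pm g(a-\as)/(4C_0)$. Take $\Lambda=1+e^{-(\as-1)/2}\log n$. For $|a|\le1$,
\[
g(a-\as)^2\le\exp\big(-\Lambda e^{(\as-1)/2}\big)\le1/n.
\]
The two samples of $(A,Y)$ thus have divergence at most $C$, while the targets differ by $e^{-\Lambda}/(2C_0)$. The two-point bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use Theorems~\ref{thm:stable} and~\ref{thm:oracle}, which are proved below. Write $x\lesssim y$ if $x\le C_kK^{c}y$ for an exponent $c$ that depends only on $d$. Note that $e^{C\sqrt{\log N}}\lesssim1$ and $n\ge N$. Since $|\hat\theta(\as)-\theta(\as)|\lesssim1$ and $\cR_N\ge1/(CN)$, we may assume that $N$ is large in terms of $k,d,\beta$, and we may discard an event of probability $1/N$.

On a ball of radius $M\ge1$ in $\R^p$, the unit ball of $C^k$ has a $t$-net of log-cardinality at most $C_{k,p}M^pt^{-p/k}$ \citep[Theorem~2.7.1]{vdv}. Rescaling gives $\log|\cG|+\log|\cW|\lesssim1$.

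Condition on the first stage and put $\eps^2=\cE(\hat\phi,\hat\psi,\hat u)+1/N$. With $L,c_1,c_2$ from Theorem~\ref{thm:stable}, let
\[
\bar Z=LZ+c_1,\qquad\bar S=LS+c_2,\qquad\bar V=\bar Z-\bar S.
\]
Let $\bar f$ be the density of $\bar V$, and define $\bar\ell,\bar\lambda$ by $\bar\ell(\bar Z)=\ell(Z)$ and $\bar\lambda(\bar V)=\lambda(V)$. These two functions are bounded by $\beta$ and $C$-Lipschitz. The density $\bar f$ has Gaussian tails, and $\|\nabla^j\log\bar f(v)\|\le C_k(1+|v|)$ for $1\le j\le k$. Choose $R=C\sqrt{\log N}$ such that each of $|Z|,|V|,|\bar V|$ exceeds $R$ with probability at most $N^{-2}$. For a new observation, put $e=\rho(\hat V-\bar V)$. Theorem~\ref{thm:stable} gives
\begin{equation}\label{eq:first}
\E[e^2]+\E|\hat S-\bar S|^2\lesssim\eps^2.
\end{equation}
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the law of $(\hat S,\bar V)$. This is a product measure, because $\hat S$ is a function of $A$. For $\nu,\chi\in\cG$, put
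\[
D_1=\bar\ell-\nu,\qquad D_2=\bar\lambda-\chi,\qquad D(s,v)=D_1(s+v)+D_2(v).
\]

\emph{Step 1: the empirical criterion.} We show that, with probability at least $1-1/N$, all $(\nu,\chi,w)\in\cG^2\times\cW$ satisfy
\begin{equation}\label{eq:crit}
\big|\hat J(\nu,\chi,w)-\langle w,D\rangle+\|w\|^2\big|\le\tfrac12\|w\|^2+\tau,\qquad\tau\lesssim\eps^2.
\end{equation}
On the ball of radius $K^{-2}$ around any $v$, the function $w(s,\cdot)$ is within $C_kK^{1+k-2k}\lesssim1/N$ of its Taylor polynomial of degree $k-1$. Equivalence of norms on polynomials therefore gives
\[
|\nabla_vw(s,v)|\lesssim\|w(s,\cdot)\|_{L^2(v+B_1)}+1/N.
\]
Let $G=\sup_{|v-\bar V|\le1}|\nabla_vw(\hat S,v)|$. For $|v|\le R$ and $|v'-v|\le2$, we have $\bar f(v)\le e^{CR}\bar f(v')$. Integrating the last display, and using $G\le K^2$ on $\{|\bar V|>R\}$, we obtain $\E[G^2]\lesssim\|w\|^2+N^{-2}$.

Put $\hat w=w(\hat S,\hat V)$ and $\bar w=w(\hat S,\bar V)$. Then $|\hat w-\bar w|\le Ge+2Ke^2$. By \eqref{eq:first},
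\[
\E|\hat w-\bar w|\lesssim\eps\|w\|+\eps^2,\qquad\E[(\hat w-\bar w)^2]\lesssim\eps^2.
\]
Again by \eqref{eq:first}, the conditional mean of $Y-\nu(\hat Z)-\chi(\hat V)$ given $(A,V,X)$ is at $L^2$ distance $\lesssim\eps$ from $D(\hat S,\bar V)$. Also $|D|\lesssim1$. Hence the expectation of $\hat J$ differs from $\langle w,D\rangle-\|w\|^2$ by $\lesssim\eps\|w\|+\eps^2$.

The summands of $\hat J$ have absolute value $\lesssim1$ and second moment $\lesssim\|w\|^2+\eps^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, every $\hat J(\nu,\chi,w)$ deviates from its expectation by $\lesssim(\|w\|+\eps)n^{-1/2}+n^{-1}\lesssim\eps\|w\|+\eps^2$. The inequality $xy\le(x^2+y^2)/2$ now gives \eqref{eq:crit}.

\emph{Step 2: the fitted residual has small moments.} Let $\kappa$ be a smooth even function supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $\kappa_M=M^d\kappa(M\cdot)$. By Taylor's formula,
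\begin{equation}\label{eq:moll}
\|h-\kappa_M*h\|_{L^1}\le C_kM^{-k}\|\nabla^kh\|_{L^1}.
\end{equation}
Multiply $\kappa_{K^2}*\bar\ell$ and $\kappa_{K^2}*\bar\lambda$ by a smooth cutoff that equals one on $B_{K/2}$ and vanishes outside $B_K$. For large $N$, the products lie in $\cH_d(K^2)$. Let $\nu^\circ,\chi^\circ\in\cG$ approximate them within $1/N$, and let $D^\circ$ be the corresponding residual.

For each $s$ and $w\in\cW$, we have $\|\nabla_v^k(w(s,\cdot)\bar f)\|_{L^1}\le C_kK^{k+1}$. In $\langle w,D^\circ\rangle$, move the convolution onto $w(s,\cdot)\bar f$ and apply \eqref{eq:moll} with $M=K^2$. The cutoff and the net each contribute $\lesssim1/N$. This gives $|\langle w,D^\circ\rangle|\lesssim1/N$. By \eqref{eq:crit}, $\max_w\hat J(\nu^\circ,\chi^\circ,w)\lesssim\eps^2$.

From now on, $D$ belongs to the minimizer $(\hat\nu,\hat\chi)$. Applying \eqref{eq:crit} once more gives
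\begin{equation}\label{eq:moments}
\langle w,D\rangle\le\tfrac32\|w\|^2+\tau',\qquad\tau'\lesssim\eps^2.
\end{equation}
This holds for $w\in\cW$ and, by approximation, for all $w\in\cH_{2d}(K)$.

\emph{Step 3: the smoothed residual is small.} Let $\tilde D_i=\kappa_K*D_i$ and $\tilde D(s,v)=\tilde D_1(s+v)+\tilde D_2(v)$. Define
\[
w^*(s,v'):=\frac1{\bar f(v')}\int_{B_R}\kappa_K(v-v')\,\tilde D(s,v)\,\bar f(v)\,dv,
\]
multiplied by a fixed smooth cutoff in $s$ that equals one on $B_\beta$. By Fubini's theorem,
\[
\langle w^*,D\rangle=I:=\E\big[\tilde D(\hat S,\bar V)^2\,\mathbf 1\{|\bar V|\le R\}\big].
\]
For large $N$ we have $R\le K/2$, so $\bar f(v)\le C\bar f(v')$ wherever the integrand is nonzero. The Cauchy--Schwarz inequality gives $\|w^*\|^2\le C_kI$. Differentiation under the integral gives $\|\nabla^jw^*\|_\infty\le C_kK^{j+1}$ for $j\le k$. Thus $w^*/K\in\cH_{2d}(K)$ for large $N$, and \eqref{eq:moments} yields $I/K\le C_kI/K^2+\tau'$. Hence $I\lesssim\eps^2$. Removing the indicator and replacing $\hat S$ by $\bar S$, using \eqref{eq:first}, we obtain
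\begin{equation}\label{eq:add}
\E\big[(\tilde D_1(\bar Z)+\tilde D_2(\bar V))^2\big]\lesssim\eps^2.
\end{equation}

\emph{Step 4: extrapolation.} Let $h(z)=\tilde D_1(Lz+c_1)$, so that $|h|\lesssim1$. On $B_R\times B_r$, the law of $(Z,S)$ dominates $e^{-CR}f(z)\,dz\,ds$. By \eqref{eq:add} and Lemma~\ref{lem:chain}(ii), there is a value $c$ of $h$ with $\int(h-c)^2f\lesssim\eps^2$. Here the complement of $B_R$ contributes $\lesssim N^{-2}$. For every $s\in\R^d$, the Cauchy--Schwarz inequality gives
\[
\Big(\int_{s+B_R}(h(z)-c)f(z-s)\,dz\Big)^2\le\cR_N(s)\int_{s+B_R}(h-c)^2(1+Nf)\lesssim N\eps^2\,\cR_N(s).
\]
Extending the integral on the left to $\R^d$ changes it by $\lesssim N^{-2}$. Replacing $\tilde D_1$ by $D_1$ then changes it by $\lesssim1/N$, by \eqref{eq:moll} applied to $\bar f$. Therefore
\begin{equation}\label{eq:shift}
\big(\E[D_1(Ls+c_2+\bar V)]-c\big)^2\lesssim N\eps^2\,\cR_N(s)\qquad\text{for all }s\in\R^d,
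\end{equation}
where the expectation is over $\bar V$ only.

By Hoeffding's inequality and a union bound over $\cG$, the average that defines $\hat\theta(\as)$ differs from its population version by $\lesssim1/N$ in mean square. By \eqref{eq:stab2}, $|\hat\psi(\as)-L\sst-c_2|^2\le C\Gamma(\as)\eps^2$. Together with \eqref{eq:first}, this shows that the population version is within $\lesssim(1+\Gamma(\as))^{1/2}\eps$ of
\[
\E\big[Y-\hat\nu(\bar Z)+\hat\nu(L\sst+c_2+\bar V)\big]=\theta(\as)+\E[D_1(\bar S+\bar V)]-\E[D_1(L\sst+c_2+\bar V)].
\]
Apply \eqref{eq:shift} at $s=\sst$ and at $s=S$. The constant $c$ cancels, and $\cR_N(S)\le C/N\le C\cR_N(\sst)$. Given the first stage, the mean squared error is therefore $\lesssim N\eps^2(\cR_N(\sst)+\Gamma(\as)/N)$. Finally, $\E[N\eps^2]\le C$ by Theorem~\ref{thm:oracle}. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Statement (i) follows from Theorem~\ref{thm:main}, because $\cR_N\le(n/N)\cR_n$, $\Gamma(\as)\le n^{o(1)}$ and $\cR_n\ge1/(Cn)$.

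For (ii), the assumption implies $|\sst|\le C\sqrt{\log n}$. If $|v|\le t\sqrt{\log n}$ with $t\le1$, then $f(\sst+v)\ge n^{-Ct}f(\sst)$. Splitting \eqref{eq:rate} accordingly gives $\cR_n(\sst)\le Cn^{-\eta+Ct}+Cn^{-t^2/C}$. Take $t$ small, and apply (i) with a sufficiently small exponent.

For (iii), use \eqref{eq:bump} with $z_0=\sst$. As in the proof of Proposition~\ref{prop:observed}, $n\pi\le\max\{1,ne^{CR}f(\sst)\}$, which is bounded. The two targets thus differ by at least a positive constant. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Write $\eps^2=\cE(\phi,\psi,u)$.

\emph{Step 1: an approximate functional equation.} Let $P_z$ be the law of $\phi(g_0(z,\epsilon_X))$, and let $P(dz,d\tz)=f(z)\,dz\,P_z(d\tz)$. Let $Q$ be the law of $(S,\psi(A))$, and let $Q_s$ be the conditional law of $\psi(A)$ given $S=s$, chosen to be supported in $B_\beta$. For $p=(z,\tz)$ and $q=(s,\ts)$, put
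\[
\Delta(p,q):=u(\tz-\ts)-u_0(z-s).
\]
Since $|T_0|\le C(1+|Z|)$, we have $|\sigma(T)-\sigma(T_0)|\ge e^{-C(1+|Z|)}\rho(T-T_0)$. Moreover, $f(z-s)\ge e^{-C(1+|z|)}f(z)$ for $|s|\le\beta$. Hence \eqref{eq:excess} gives
\[
\iiint e^{-C(1+|z|)}\rho\big(\Delta(p,q)-\Delta(p,q')\big)^2\,P(dp)\,Q(dq)\,Q(dq')\le\eps^2.
\]
Fix $q'=q_0\in B_\beta\times B_\beta$ for which the integral over $(p,q)$ is at most $\eps^2$. With $\zeta(p):=\Delta(p,q_0)$ and $e(p,q):=\rho(\Delta(p,q)-\zeta(p))$, we obtain
\begin{equation}\label{eq:approx}
\iint_{|z|\le R}e(p,q)^2\,P(dp)\,Q(dq)\le e^{CR}\eps^2\qquad\text{for all }R\ge1.
\end{equation}
Let $P^r$ and $Q^r$ have first marginals uniform on $B_r$ and conditional laws $P_z$ and $Q_s$. Then $P^r\le CP$ and $Q^r\le CQ$, so $\|e\|_{P^r\otimes Q^r}\le C\eps$. By \eqref{eq:norm}, the second moment of $P^r$ is at most $C$.

\emph{Step 2: the bound near the mode.} We claim that there are $L,c_1,c_2$, bounded as in the theorem, with
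\begin{equation}\label{eq:local}
\delta(L,c_1,c_2):=\|\rho(\tz-Lz-c_1)\|_{P^r}+\|\rho(\ts-Ls-c_2)\|_{Q^r}\le C\eps.
\end{equation}
Suppose not. Then for each $j$ there are a model and a candidate for which the claim fails with $C=j$. Since $\delta\le2$, we have $\eps_j\to0$. Along a subsequence, $u_j$ and $u_{0,j}$ converge in $\cU$, the points $q_{0,j}$ converge, and $P_j^r$ and $Q_j^r$ converge weakly. Denote the limit of $u_{0,j}$ by $u_*$. The functions $e_j$ are bounded and converge locally uniformly, so the limits satisfy \eqref{eq:exact}. Let $L,c_1,c_2,c_3$ be given by Lemma~\ref{lem:exact}. By weak convergence, $\delta_j(L,c_1,c_2)\to0$.

Fix a compact neighbourhood of $(L,c_1,c_2)$ on which the matrix is invertible. Let $(L_j,c_{1j},c_{2j})$ minimize $\delta_j$ on it, with minimum $\delta_j^*$. Then $\delta_j^*\to0$, and the triangle inequality shows that the minimizers converge to $(L,c_1,c_2)$. It suffices to prove $\delta_j^*=O(\eps_j)$, which contradicts the choice of the sequence. In the rest of this step, constants may depend on the limit but not on $j$. Define
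\begin{align*}
\omega_1&=L_j^{-1}(\tz-c_{1j})-z,&\bar u_j(v)&=u_j(L_jv+c_{1j}-c_{2j})-c_3,\\
\omega_2&=L_j^{-1}(\ts-c_{2j})-s,&\xi_j&=\bar u_j-u_{0,j}.
\end{align*}
Then $\omega_1,\omega_2\to0$ in probability, and $\bar u_j\to u_*$ locally uniformly with all derivatives. Moreover,
\begin{equation}\label{eq:Delta}
\Delta_j(p,q)-c_3=\bar u_j(z-s+\omega_1-\omega_2)-\bar u_j(z-s)+\xi_j(z-s).
\end{equation}
Hence $\Delta_j\to c_3$ in probability. As $e_j\to0$ in probability, also $\zeta_j\to c_3$ in probability.

We first control large values of $\omega_1$ and $\omega_2$. Uniformly in $z\in B_r$,
\[
u_j(L_jz+c_{1j}-\ts)-u_{0,j}(z-s)\to c_3\quad\text{in }Q_j^r\text{-probability}.
\]
Apply Lemma~\ref{lem:sep} with $W=-L_js-c_{2j}$, $W'=-\ts$, $x=\tz$ and $x'=L_jz+c_{1j}$. This gives
\[
\rho(\omega_1(p))\le C\|e_j(p,\cdot)\|_{Q_j^r}+o(1)\quad\text{uniformly in }p\in B_r\times\R^d.
\]
Similarly, $u_j(\tz-L_js-c_{2j})-u_{0,j}(z-s)-\zeta_j(p)\to0$ in $P_j^r$-probability, uniformly in $s\in B_r$. Lemma~\ref{lem:sep} with $W=L_jz+c_{1j}$ and $W'=\tz$ gives $\rho(\omega_2(q))\le C\|e_j(\cdot,q)\|_{P_j^r}+o(1)$. For fixed $t\in(0,1)$ and large $j$, Markov's inequality now yields
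\begin{equation}\label{eq:bad}
P_j^r(|\omega_1|>t)+Q_j^r(|\omega_2|>t)\le C\eps_j^2/t^2.
\end{equation}

Next we linearize. Put $\omega_i^t=\omega_i\mathbf 1\{|\omega_i|\le t\}$. By \eqref{eq:Delta}, there is $M\ge1$, independent of $j$, with $|\Delta_j-c_3|\le M$ whenever $|\omega_1|,|\omega_2|\le1$. Let $\zeta_j^M$ be $\zeta_j-c_3$ clipped to $[-M,M]$, and let
\[
E_j:=\nabla u_*(z-s)\cdot(\omega_1^t-\omega_2^t)+\xi_j(z-s)-\zeta_j^M.
\]
Where $|\omega_1|,|\omega_2|\le t$, we have $|\Delta_j-c_3-\zeta_j^M|\le2Me_j$. On this set, a Taylor expansion in \eqref{eq:Delta} gives
\[
|E_j|\le2Me_j+(Ct+o(1))(|\omega_1|+|\omega_2|).
\]
On the complement, $|E_j|\le C$ and \eqref{eq:bad} applies. Thus $\|E_j\|\le C\eps_j/t+Ct\delta_j^*$ for large $j$, with $C$ independent of $t$. Lemma~\ref{lem:korn} provides $J_j,b_{1j},b_{2j}$ with
\[
\|\omega_1^t-J_jz-b_{1j}\|_{P_j^r}+\|\omega_2^t-J_js-b_{2j}\|_{Q_j^r}\le C\eps_j/t+Ct\delta_j^*.
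\]
In particular, $J_j,b_{1j},b_{2j}\to0$. For large $j$, the triple $(L_j(I+J_j),\,c_{1j}+L_jb_{1j},\,c_{2j}+L_jb_{2j})$ therefore lies in our neighbourhood. Minimality of $\delta_j^*$ and \eqref{eq:bad} give $\delta_j^*\le C\eps_j/t+Ct\delta_j^*$. Choosing $t$ with $Ct\le1/2$ proves $\delta_j^*=O(\eps_j)$, and hence \eqref{eq:local}.

\emph{Step 3: propagation.} Fix $L,c_1,c_2$ as in \eqref{eq:local}, and now write $\omega_1(p)=\tz-Lz-c_1$ and $\omega_2(q)=\ts-Ls-c_2$. Since $|\omega_2|\le C$, we have $\|\omega_2\|_{Q^r}\le C\eps$. The left-hand sides of \eqref{eq:stab1} and \eqref{eq:stab2} are bounded, so we may assume that $\eps$ is smaller than any given constant.

Let $p=(z,\tz)$ and $p'=(z',\tz')$ with $z,z'\in B_R$, and suppose that $b:=z-z'$ satisfies $|b|\le r/2$. Assume first that $|\omega_1(p')|\le1$. Draw $s$ uniformly from $B_{r/2}$, then $\ts\sim Q_s$ and $\ts'\sim Q_{s-b}$. Put $q=(s,\ts)$ and $q'=(s-b,\ts')$. The laws of $q$ and $q'$ are both at most $2^dQ^r$. Because $z-s=z'-(s-b)$, the true noise model cancels:
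\[
\Delta(p,q)-\Delta(p',q')=u(\tz-\ts)-u\big(\tz'+Lb-\ts+\omega_2(q)-\omega_2(q')\big).
\]
The last argument has norm at most $CR$. Removing $\omega_2(q)-\omega_2(q')$ from it therefore changes the right-hand side by at most $CR\eps$ in $L^2$. Apply Lemma~\ref{lem:sep} with $W=-Ls-c_2$, $W'=-\ts$, $x=\tz$, $x'=\tz'+Lb$ and $c=\zeta(p)-\zeta(p')$. Since $x-x'=\omega_1(p)-\omega_1(p')$, we obtain
\[
\rho(\omega_1(p))\le\rho(\omega_1(p'))+C\big(\|e(p,\cdot)\|_{Q^r}+\|e(p',\cdot)\|_{Q^r}+R\eps\big).
\]
This inequality is trivial if $|\omega_1(p')|>1$. Take $L^2(P_z\otimes P_{z'})$ norms. The hypothesis of Lemma~\ref{lem:chain}(i) then holds with
\[
F(z)=\|\rho(\omega_1)\|_{P_z},\qquad G(z)=C\big(\|e\|_{P_z\otimes Q^r}+R\eps\big).
\]
By \eqref{eq:approx} and \eqref{eq:local},
\begin{equation}\label{eq:global}
\int_{|z|\le R}\rho(\omega_1)^2\,dP\le e^{CR}\eps^2.
\end{equation}
The density of $Z$ is at most $e^{CR}f$ on $B_R$, so \eqref{eq:stab1} follows.

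\emph{Step 4: the action embedding.} Let $\xi(v)=u(Lv+c_1-c_2)-u_0(v)$ and $R=\beta+2$. For $|z|\le R$ and $q\in B_\beta\times B_\beta$, we have $\rho(\Delta(p,q)-\xi(z-s))\le C(\rho(\omega_1)+|\omega_2|)$. By \eqref{eq:approx}, \eqref{eq:local} and \eqref{eq:global},
\begin{equation}\label{eq:xi}
\int_{|z|\le R}\int_{B_r}\rho\big(\xi(z-s)-\zeta(p)\big)^2\,ds\,P(dp)\le C\eps^2.
\end{equation}
By the triangle inequality and averaging, the same bound holds with $\xi(z-s_1)$ in place of $\zeta(p)$, for some $s_1\in B_r$. Lemma~\ref{lem:chain}(ii) then gives a constant $c_3$ with $\int_{B_{\beta+1}}\rho(\xi-c_3)^2\le C\eps^2$. By \eqref{eq:xi}, also $\|\rho(\zeta-c_3)\|_{P^r}\le C\eps$.

Now fix any $q\in B_\beta\times B_\beta$ and draw $p\sim P^r$. We have
\begin{align*}
u(Lz+c_1-\ts)-u(Lz+c_1-Ls-c_2)={}&\big[u(Lz+c_1-\ts)-u(\tz-\ts)\big]+\big[\zeta(p)-c_3\big]\\
&-\big[\xi(z-s)-c_3\big]+\big[\Delta(p,q)-\zeta(p)\big].
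\end{align*}
After applying $\rho$, each of the first three brackets has $L^2(P^r)$ norm at most $C\eps$. Lemma~\ref{lem:sep} with $W=W'=Lz+c_1$ gives $\rho(\omega_2(q))\le C(\eps+\|e(\cdot,q)\|_{P^r})$. Square this, integrate against $Q$, and use \eqref{eq:approx} and $|\omega_2|\le C$. This proves \eqref{eq:stab2}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Cover $B_{\log n}$ by $C(\log n)^d$ balls of radius $1/(2\beta)$. On each ball, (U1) shows that every $u\in\cU$ is within $1/(4n)$ of a Taylor polynomial of degree at most $C\log n$. This polynomial has at most $C(\log n)^d$ coefficients, and $C\log n$ bits per coefficient determine it within $1/(4n)$. Hence $\log|\cU_n|\le C(\log n)^{2d+1}$.

For each candidate, the variable $\sigma(-T)^2-\sigma(-T_0)^2$ is bounded by one in absolute value. By \eqref{eq:excess}, it has mean $\cE$ and second moment at most $4\cE$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-x}$, every empirical mean is within $\cE/2+C(\log(2|\Phi||\Psi||\cU_n|)+x)/n$ of its expectation. Integrating over $x$ gives
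\begin{equation}\label{eq:erm}
\E[\cE(\hat\phi,\hat\psi,\hat u)]\le3\min_{\Phi\times\Psi\times\cU_n}\cE+\frac{C\log(2|\Phi||\Psi||\cU_n|)}{n}.
\end{equation}

Let $\phi$ and $\psi$ attain the minima in \eqref{eq:delta}, and first take $u=u_0$. The map $z\mapsto u_0(z-S')-u_0(z-S)$ is $C$-Lipschitz by (U1). On the event $|\phi(X)-Z|\le1$, we therefore have
\[
|T-T_0|\le C|\phi(X)-Z|+C(1+|V|)\big(|\psi(A)-S|+|\psi(A')-S'|\big).
\]
The complementary event has probability at most $\E[\rho(\phi(X)-Z)^2]$. Since $V$ is independent of $(A,A')$, it follows that $\cE(\phi,\psi,u_0)\le C\delta_n$.

Now replace $u_0$ by its nearest element of $\cU_n$. On the event $|\phi(X)-Z|\le1$, this changes $T$ by at most $2/n$ unless $|V|>\log n-C$, which has probability at most $C/n$. The minimum in \eqref{eq:erm} is thus at most $C\delta_n$. This proves the first statement, and the other two follow from Theorem~\ref{thm:stable}. \qed

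\end{document}
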